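# Congestion-Aware Rebalancing with Short Vehicle Tours on Symmetric Road Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** On a symmetric road network, any congestion-free set of customer routes can be rebalanced without congestion. The resulting plan, however, may send vehicles on arbitrarily long tours even when all rides are short. We determine how much overload is needed to prevent this. Suppose that capacities and travel times are symmetric, the network has $n$ nodes, and every customer route lasts at most $L$. If the time-weighted overload may be an $\varepsilon$ fraction of the total customer travel time, then all customers can be served by integral closed tours of duration $O(L\varepsilon^{-2}\log n)$, or $O(L\varepsilon^{-2})$ on planar networks. Both bounds are optimal for small $\varepsilon$ and large $n$. If instead every link must stay within $1+\varepsilon$ times its capacity, and tours may have fractional frequencies, the worst-case duration is $H^{\Theta(1/\varepsilon)}L\log n$ for routes of at most $H\ge6$ links, again for small $\varepsilon$ and large $n$. In that setting each empty trip can be kept within $(1+1/\varepsilon)L$, which is optimal up to an additive $L$.

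## I. Introduction

An autonomous mobility-on-demand (AMoD) fleet alternates between carrying customers and driving empty to new ones. Zhang, Rossi, and Pavone [1, Theorem 3.5] showed that on symmetric networks this *rebalancing* need not cause congestion: if the customer routes respect the road capacities, the empty vehicles can be fitted in as well. Rossi, Iglesias, Zhang, and Pavone [2] use this fact to compute individual routes. They sample customer paths, compute a rebalancing flow, and decompose it into paths.

These guarantees concern roads and customers, and leave open what happens to a single vehicle. Even if no ride exceeds ten minutes, a vehicle may have to cross the city empty, or take days to return to its charging point. At the other extreme, each vehicle can retrace its customer's route. All tours are then short, but the load on a road may double. This paper asks what lies between these extremes: *with a small allowance for overload, how soon can every vehicle be back where it started?*

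*Literature review:* The analyses in [1], [2] do not bound individual empty trips or tours. Covering prescribed shipments by short cycles is studied in freight transportation as lane covering [3], where the objective is cost and roads are uncapacitated. Short cycle decompositions [4] and low-congestion cycle covers [5] cover single undirected edges, whereas a customer route is a directed path that must be driven in one piece. Length-constrained flow algorithms [6] optimize under a given length bound, but do not say which bounds are feasible here.

The closest phenomenon we know is fractional fragility. Dvořák and Sereni [7] show that breaking bounded-degree trees or planar graphs into components, while deleting each vertex with probability at most $\varepsilon$, leads to components of size exponential in $1/\varepsilon$. Our tree example in Section IV-C is a routing analogue of theirs. Our algorithm uses low-diameter decompositions [8], [9], [10], tour splitting [11], and shifting [12]. To our knowledge, the trade-off studied here has not been considered before.

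*Statement of contributions:* We assume symmetric capacities and travel times, and congestion-free customer routes with duration at most $L$ and at most $H$ links. *Mean* overload is the time-weighted excess over capacity, divided by the total customer time. *Peak* overload is the largest relative excess on any link. We prove the following worst-case bounds.

| Quantity | Overload allowed | General networks | Planar networks |
|---|---|---|---|
| Longest tour | mean $\varepsilon$ | $\Theta(L\varepsilon^{-2}\log n)$ | $\Theta(L\varepsilon^{-2})$ |
| Longest tour | peak $\varepsilon$ | $H^{\Theta(1/\varepsilon)}L\log n$ | $H^{\Theta(1/\varepsilon)}L$ |
| Longest empty trip | peak $\varepsilon$ | $\lceil1/\varepsilon\rceil L$ to $(1+1/\varepsilon)L$ | the same |

The lower bounds for tours require $\varepsilon$ to be small and $n$ to be large in terms of the other parameters. The first row places no restriction on $H$, and the second assumes $H\ge6$. The first row is attained by integral plans. The other two use fractional frequencies, and for the third we also give integral versions with an additive overload. All lower bounds apply to fractional plans.

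The main lower bound is the one in the first row. It exhibits traffic that is perfectly balanced on every road, yet carries each vehicle along in a slow drift that is expensive to undo.

*Organization:* Section II defines the model. Section III presents the algorithm and its guarantees. Section IV gives the lower bounds, and Section V lists open questions.

## II. Model Description and Problem Formulation

### A. Road network and customers

The network is a connected graph $G=(\mathcal V,\mathcal E)$ with $n$ nodes. Each *road* $e\in\mathcal E$ consists of two opposite *links*, with the same integer capacity $c_e\ge1$ and the same free-flow time $t_e>0$. All durations are free-flow times. Symmetry of times is an addition to the assumptions of [2].

As in [2], demand is stationary and is split into customers $m\in\mathcal M$ of unit intensity. Customer $m$ has a route $P_m$, which is a simple path from an origin $o_m$ to a different node $d_m$. Its reverse is $\bar P_m$. Each route lasts at most $L$ and has at most $H$ links, where $H\ge2$.

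Let $f_a$ be the number of routes on link $a$. We assume that the routes are congestion-free, that is, $f_a\le c_a$. For a road $e$ with links $a,\bar a$, put $g_e=\max(f_a,f_{\bar a})\le c_e$. For road weights $w$, write $w(P)=\sum_{e\in P}w_e$. The total customer time is $T=\sum_m t(P_m)$.

### B. Plans and overload

A *tour* is a closed walk in which some non-overlapping subwalks are designated as *rides*. Each ride is the route of a specified customer, and all other traversals are *empty*. An *empty trip* is the walk between two consecutive rides.

*Definition 2.1 (Plan):* A plan is a finite family of tours $Q$ with weights $\mu_Q>0$, in which the rides of each customer have total weight one. It is *integral* if all weights equal one. Its load $x_a$ is the weighted number of traversals of link $a$. Its mean and peak overloads are, respectively,

$$\frac1T\sum_a t_a(x_a-c_a)^+\qquad\text{and}\qquad\max_a\frac{(x_a-c_a)^+}{c_a}.$$

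The weight of a tour is the rate at which vehicles are dispatched on it. A plan is *symmetric* if both links of each road $e$ have the same load $x_e$. We then write $w\cdot x=\sum_{e\in\mathcal E}w_ex_e$. A symmetric plan has $x\ge g$, so

$$\text{mean overload}\le 2\,t\cdot(x-g)/T.\tag{1}$$

The *shuttle* of customer $m$ is the tour $P_m\bar P_m$. Shuttles alone form a symmetric plan with $x\le2g$.

### C. Tools

Given positive road lengths and $\Delta>0$, one can sample in polynomial time a partition of $\mathcal V$ with two properties. Nodes in the same part are at distance at most $\Delta$ in $G$, and any two nodes $u,v$ are separated with probability at most $\beta\operatorname{dist}(u,v)/\Delta$. Here $\beta\ge1$ is $O(\log n)$ in general [8]. It is $O(1)$ if $G$ is planar or excludes a fixed minor [9], [10].

*Lemma 2.2 (Mixing):* Let $\mathcal X$ be the set of load vectors of symmetric integral plans whose tours last at most $D$. Let $\phi_1,\dots,\phi_k$ be nondecreasing affine functions of the load. Suppose that every nonnegative combination of them is nonpositive at some point of $\mathcal X$. Then some symmetric plan with tours of duration at most $D$ satisfies $\phi_i\le0$ for all $i$.

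*Proof:* By Dickson's lemma, $\mathcal X$ has finitely many minimal points. By monotonicity, the hypothesis holds for this finite set. The minimax theorem gives a convex combination of its points at which all $\phi_i$ are nonpositive. Take the same combination of plans. ■

## III. A Rebalancing Algorithm with Short Tours

The algorithm takes a set $S$ of customers, a pairing of them (defined next), road weights $w\ge0$, and a number $W>0$ with $w(P_m)\le W$ for all $m\in S$. Its parameters are $\delta\in(0,1]$ and $\Lambda\ge1$.

### A. Step One: Pairing Opposite Traversals

A *pair on road $e$* consists of two customers who cross $e$ in opposite directions. Its weight is $w_e$. A *pairing* $\Pi$ is a set of pairs in which each customer appears at most once per road, and $w(\Pi)$ is its total weight.

For each unpaired traversal by a customer $m$, add an empty traversal of the opposite link. The loads are now symmetric. The multigraph with one arc for each ride and one for each empty traversal is therefore balanced, and decomposes into tours. We call the result the *base plan*. It is integral and symmetric, with

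$$w\cdot x=\sum_{m\in S}w(P_m)-w(\Pi).\tag{2}$$

Customer $m$ *owns* its ride and the empty traversals added for it. The latter are distinct links of $\bar P_m$, so $m$ owns at most $2t(P_m)$ time.

Let $\Pi^*$ be a pairing of all customers with $\min(f_a,f_{\bar a})$ pairs on each road. Its base plan has load $g$, and

$$\sum_m w(P_m)-w(\Pi^*)=w\cdot g,\qquad w(\Pi^*)\le w\cdot g,\qquad\sum_m w(P_m)\le2\,w\cdot g.\tag{3}$$

### B. Step Two: Clustering

Give road $e$ the length $t_e/L+w_e/W$, so that every route in $S$ has length at most 2. Sample a partition with $\Delta=4\beta/\delta$, and group the customers by the part containing their origin. Discard the pairs that join different groups, and form the base plan of each group.

Choose a *hub* in each part. Every node on a route of the group is within distance $R=\Delta+2\le6\beta/\delta$ of its hub.

### C. Step Three: Closing the Tours

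Let $\tau=4R\Lambda L/\delta$. Split each tour longer than $\tau$ into pieces as follows. Start at a node that is not interior to a ride, and end each piece at the first such node where its duration is at least $\tau$. The last piece may be shorter.

At each cut, extend the ending piece by a shortest path to the hub, and begin the next piece with the reverse of that path. Every piece becomes a tour through the hub.

### D. Performance

*Lemma 3.1 (Weighted cost):* Steps One to Three produce a symmetric integral plan for $S$ whose tours last at most $42\beta\Lambda L/\delta^2$, and

$$\mathbb E[w\cdot x]\le\sum_{m\in S}w(P_m)-(1-\delta)w(\Pi)+\frac{\delta W}{\Lambda L}\sum_{m\in S}t(P_m).\tag{4}$$

*Proof:* Paired customers have origins at distance at most 4, so each pair is discarded with probability at most $\delta$. With (2), this gives the first two terms.

A tour of duration $\theta>\tau$ has at most $\theta/\tau+1\le2\theta/\tau$ cuts. There are thus at most $4\sum_{m\in S}t(P_m)/\tau$ cuts in all. Each adds one traversal in each direction of a path with weight at most $RW$ and duration at most $RL$. This preserves symmetry and gives the third term.

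Finally, each tour lasts at most $\tau+L+2RL\le7R\Lambda L/\delta$. ■

*1) Mean overload:* We first apply the algorithm with travel times as weights.

*Theorem 3.2 (Tours under mean overload):* For every $\varepsilon\in(0,1]$, there are plans of both of the following kinds, each with mean overload at most $\varepsilon$ and tours of duration $O(\beta L/\varepsilon^2)$:

(i) an integral plan, computable in expected time polynomial in the size of the network and $|\mathcal M|$;

(ii) a possibly fractional plan with $x_a\le3c_a$ on every link.

*Proof:* (i) Take $S=\mathcal M$, $\Pi=\Pi^*$, $w=t$, $W=L$, $\Lambda=1$, and $\delta=\varepsilon/6$. Since $t(\Pi^*)\le T/2$, (3) and (4) give $\mathbb E[t\cdot(x-g)]\le3\delta T/2$. By (1), the expected mean overload is at most $\varepsilon/2$. Each trial therefore succeeds with probability at least $1/2$.

(ii) Apply Lemma 2.2 to the functions $t\cdot(x-g)-\varepsilon T/2$ and $x_e-3g_e$, $e\in\mathcal E$. If the first has multiplier zero, shuttles suffice. Otherwise, scale its multiplier to one and call the other multipliers $y_e$.

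Take $w=t+y$, $W=3L$, $\Lambda=1$, $\delta=\varepsilon/9$, and $S=\{m:y(P_m)\le2t(P_m)\}$. Let $\Pi$ consist of the pairs of $\Pi^*$ within $S$, and serve the other customers by shuttles. Since $w(\Pi)\le3T/2$, some outcome satisfies

$$w\cdot(x-g)\le w(\Pi^*\setminus\Pi)+\tfrac92\delta T.$$

By (3), $y(\Pi^*\setminus\Pi)\le y\cdot g$, and

$$t(\Pi^*\setminus\Pi)\le\sum_{m\notin S}t(P_m)\le\tfrac12\sum_m y(P_m)\le y\cdot g.$$

Hence $t\cdot(x-g)+y\cdot(x-3g)\le\varepsilon T/2$, as Lemma 2.2 requires. Inequality (1) completes the proof. ■

Part (ii) also controls delays under the Bureau of Public Roads model used in [2], where link $a$ takes time $t_a(1+0.15(x_a/c_a)^4)$. Since $z^4\le1+40(z-1)^+$ on $[0,3]$, the total customer time is at most $(1.15+6\varepsilon)T$. The corresponding guarantee for a congestion-free plan is $1.15\,T$.

*2) Peak overload:* To protect every link, we must handle weights of widely different magnitudes.

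*Theorem 3.3 (Tours under peak overload):* For every $\varepsilon\in(0,1]$, there is a possibly fractional plan with peak overload at most $\varepsilon$ and tours of duration $O\big(\beta L(3H)^{1/\varepsilon}\log^2H\big)$.

*Proof:* Fix $w\ge0$ and put $B=w\cdot g$. By Lemma 2.2, it suffices to find a symmetric integral plan with tours of the stated duration and $w\cdot x\le(1+\varepsilon)B$. Set

$$h=\ln(2H)>1,\qquad\ln\Lambda=1+h/\varepsilon,\qquad\delta=\frac{\varepsilon^2}{3(h+1)}.$$

Then $h/\ln\Lambda=\varepsilon-\varepsilon^2/(h+\varepsilon)\le\varepsilon-3\delta$.

Serve customers with $w(P_m)=0$ by shuttles, and ignore pairs of weight zero. Divide the other customers into classes according to $\lfloor\log_\Lambda w(P_m)+\varphi\rfloor$, where $\varphi$ is uniform in $[0,1)$.

For a pair $p\in\Pi^*$, let $w_p$ be its weight and $A_p$ the larger of its two route weights. The smaller is at least $w_p$, so $p$ joins different classes with probability at most $\ln(A_p/w_p)/\ln\Lambda$. Each customer is in at most $H$ pairs, so $\sum_pA_p\le2HB$. The inequality $\ln z\le h-1+z/(2H)$ now gives

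$$\sum_pw_p\ln(A_p/w_p)\le(h-1)B+B=hB.$$

Fix $\varphi$ so that the pairs between classes have weight at most $(\varepsilon-3\delta)B$.

The route weights in a class lie in an interval $[W/\Lambda,W]$. Apply Lemma 3.1 to each class with this $W$ and its internal pairs. The last term of (4) is at most $\delta\sum_{m\in S}w(P_m)$. Summing over classes and using (3), some outcome has

$$w\cdot x\le B+(\varepsilon-3\delta)B+\delta B+2\delta B=(1+\varepsilon)B.$$

The tours last $O(\beta L(2H)^{1/\varepsilon}\varepsilon^{-4}\log^2H)$, and $\varepsilon^{-4}=O((3/2)^{1/\varepsilon})$. ■

### E. Shortening the Empty Trips

If only the empty trips must be short, clustering is unnecessary. A vehicle on a long empty trip can be relieved by one that has just dropped off a customer.

*Theorem 3.4 (Empty trips):* Let $\varepsilon\in(0,1)$ and $c_{\max}=\max_ec_e$. There exist:

(i) a possibly fractional plan with peak overload at most $\varepsilon$ and empty trips of duration at most $(1+1/\varepsilon)L$;

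(ii) an integral plan with $x_a\le(1+\varepsilon)c_a+O(\log(H/\varepsilon))$ and empty trips of duration $O(L/\varepsilon)$;

(iii) an integral plan with $x_a\le c_a+1$ and empty trips of duration $O(c_{\max}HL)$.

*Proof:* All three constructions start from the base plan of $\Pi^*$.

(i) Let $\tau=(1-\varepsilon)L/\varepsilon$. Cut each empty trip every $\tau$ time units, with a uniformly random offset in $[0,\tau)$. A cut on a link owned by $m$ lies on $\bar P_m$. Continue the ending piece along $\bar P_m$ to $o_m$, and begin the next piece at $d_m$ along $\bar P_m$.

Each new trip runs from a destination to an origin and lasts at most $\tau+2L=(1+1/\varepsilon)L$. Each cut adds exactly one copy of $\bar P_m$, and the expected number $\nu_m$ of such copies is at most $L/\tau$.

Weight the random trips by $1-\varepsilon$ times their probabilities. Add the trip $\bar P_m$ with weight $\varepsilon-(1-\varepsilon)\nu_m\ge0$. Every customer now has trips of total weight one arriving and leaving, so the rides and trips decompose into a plan. Its load is at most

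$$f_a+(1-\varepsilon)(g_e-f_a)+\varepsilon f_{\bar a}\le(1+\varepsilon)g_e.$$

(ii), (iii) Fix an integer $K\ge1$ and put $\tau=2KL$. Divide each tour of duration at least $\tau$ into time intervals, called *blocks*, with durations in $[\tau,2\tau)$. A customer owns at most $2L$ time, so any $j$ blocks contain time owned by at least $Kj$ customers. By Hall's theorem, each block can be given $K$ of its owners as *candidates*, with no candidate shared between blocks.

Choose one candidate $m$ per block, and turn its original ride into an empty traversal. Take a link traversal owned by $m$ that overlaps the block. At its initial node, insert a loop that follows $\bar P_m$ to $o_m$, carries $m$ to $d_m$, and returns along $\bar P_m$. This adds one unit of load in each direction of $P_m$.

Each insertion point lies in its block or at most $L$ before it. Consecutive insertion points are thus at most $4\tau+L$ apart, and every empty trip lasts at most $4\tau+3L=O(KL)$. It remains to choose the candidates.

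For (iii), take $K=4c_{\max}H$. Each route shares a road with at most $K/2$ others. Haxell's theorem [13] states that a graph of maximum degree at most $K/2$, partitioned into classes of size $K$, has an independent set meeting every class. We can therefore choose candidates whose routes share no road.

For (ii), take $K=\lceil12/\varepsilon\rceil$ and choose uniformly and independently. The number $X_e$ of chosen routes on road $e$ has mean at most $\varepsilon c_e/6$. Put $\xi=\varepsilon/(4KH)$. The Chernoff bound $\Pr[X\ge z]\le2^{-z}$ for $z\ge6\,\mathbb EX$ [14] gives

$$\Pr\big[X_e\ge\varepsilon c_e+\log_2(1/\xi)\big]\le\xi\,2^{-\varepsilon c_e}\le\xi(1-\xi)^{2c_eKH}.$$

This event depends on at most $2c_e$ blocks, and so shares a random choice with at most $2c_eKH$ other such events. By the general Lovász local lemma [14], some choice avoids them all. ■

## IV. Lower Bounds

In every instance below, each route is the unique fastest path between its endpoints. The routes are therefore the ones selected by the algorithm of [2]. All bounds apply to fractional plans.

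Two constructions use the following setting. Let $G_0$ be a connected cubic graph of girth at least $\gamma\ge3$. Such graphs exist with at most $2^{\gamma+1}$ nodes [15]. Fix a cyclic order of the roads at each node, and subdivide each road into $s$ roads to obtain $G_1$.

A *run* is a walk in $G_1$ that goes straight through subdivision nodes and leaves each node of $G_0$ by the road that follows, in the cyclic order, the one it entered by. This turning rule permutes the links of $G_1$. Its orbits are called *faces*. Runs never backtrack, so each face has at least $\gamma s$ links.

*Lemma 4.1 (Short closed walks):* Suppose a closed walk in $G_1$ has fewer than $\gamma s$ steps, and consists of $u$ runs with $p$ steps in total and $b$ other steps. Then $p\le b+4su$.

*Proof:* The roads used by the walk form a tree, which we root arbitrarily. For each road, consider the path from the root that ends by crossing it. *Mark* the road if this path has an interior node in $G_0$ and obeys the turning rule at the last such node.

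Give a step the sign $+1$ if it descends a marked road or ascends an unmarked one, and $-1$ otherwise. The walk crosses each road equally often in both directions, so the signs sum to zero.

A run ascends to a top node and then descends. Every descending step after the first $s$ is on a marked road, because the run itself made the relevant turn. At a node of degree three, a turn and its reverse cannot both obey the rule. Hence every ascending step before the last $s$ is on an unmarked road. Each run thus has at most $2s$ negative steps, and $0\ge p-4su-b$. ■

### A. Tours under Mean Overload: Construction

Fix an integer $r\ge1$, and put $q=4r$ and $s=qr$. Give every road of $G_1$ time $1/q$ and capacity $q$.

To each face, with successive nodes $F_0,\dots,F_{N-1}$, attach a cylindrical grid called its *collar*. Its nodes are $(i,j)$, with column $i\in\mathbb Z_N$ and row $0\le j\le q$. The node $(i,q)$ is $F_i$, and all other nodes are new. Vertical roads join $(i,j-1)$ to $(i,j)$, with time 1 and capacity 1. For $1\le j<q$, horizontal roads join $(i,j)$ to $(i+1,j)$, with time $1/q$ and capacity $j$.

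For every $i$ and $1\le j\le q$, define a *hook* of level $j$ with four straight legs:

$$(i,j-1)\to(i-j+1,j-1)\to(i-j+1,j)\to(i+1,j)\to(i+1,j-1).$$

A hook nearly closes a rectangle, and advances by one column. At each of its three corners, attach a private dead-end road with time 1 and capacity 1. The four legs define four customers. Consecutive legs are extended to meet at the tip of the dead end at their common corner.

Every route lasts at most $L=3$. It is the unique fastest path, since a leg lasts at most 1, changing rows costs 1, and every horizontal cycle has at least $3q$ roads.

Every link is exactly saturated:

- In row $j<q$, each forward link lies on $j$ hooks of level $j$, and each backward link lies on $j$ hooks of level $j+1$.
- Each link of $G_1$ lies on one face, and thus on $q$ hooks.
- Each vertical or dead-end road is used once in each direction.

The mean overload of a plan is therefore $Z/T$, where $Z$ is its weighted empty time. Serving all four legs of a hook takes between 8 and 10 time units. If there are $J$ hooks, then $T\le10J$.

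### B. Tours under Mean Overload: Analysis

Call a hook *deep* if its level is at most $q-r$, and *shallow* otherwise. Three quarters of the hooks are deep. A tour *completes* a hook each time it serves the four legs consecutively, with no empty movement between them.

*Lemma 4.2 (Cost of undoing the drift):* Consider a tour of duration at most $\gamma q^2$, with empty time $z$, that completes $a$ deep and $a'$ shallow hooks, counted with multiplicity. Then $a\le2a'+6qz$.

*Proof:* Group the rides into maximal strings of consecutive legs of one hook with no intervening empty movement. An incomplete string begins or ends at a tip. Only one customer starts at that tip and only one ends there. By maximality, the string therefore meets an empty traversal of the dead end at that tip. Charge the string to this traversal. No traversal is charged twice.

An incomplete string spends at most 3 time units off the dead ends. Thus the tour spends at most $3z$ time outside completed hooks and dead ends.

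Replace each completed hook by a *jump* from $(i,j-1)$ to $(i+1,j-1)$, and delete all remaining dead-end moves. In the resulting closed walk, let $v$ count the vertical moves, and let $b$ count the horizontal moves and shallow jumps. Then $b+qv\le a'+3qz$, so it suffices to prove

$$a\le2b+2qv.\tag{5}$$

The duration bound gives $a\le\gamma q^2/8=\gamma s/2$. If $a+b\ge\gamma s$, then $b\ge a$ and (5) holds. Assume that $a+b<\gamma s$.

If the walk avoids $G_1$, it stays in one collar and is too short to wind around it. Its net column displacement is zero, so again $b\ge a$.

Otherwise, the walk consists of moves in $G_1$ and excursions into collars. An excursion with a deep jump has at least $2r$ vertical moves, so there are at most $v/(2r)$ such excursions.

Suppose an excursion has $a_0$ deep jumps and $b_0$ steps counted by $b$. Its net column displacement $p_0$ satisfies $a_0-b_0\le p_0\le a_0+b_0$. Replace the excursion by $|p_0|$ steps along its face. If $a_0>0$ and $p_0>0$, regard these steps as one run. In all other cases there are at most $b_0$ of them.

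We obtain a closed walk in $G_1$ with fewer than $\gamma s$ steps. It has at most $v/(2r)$ runs, of total length at least $a-b$, and at most $b$ other steps. Lemma 4.1 gives

$$a-b\le b+4s\cdot\frac{v}{2r}=b+2qv,$$

which is (5). ■

*Theorem 4.3 (Optimality of Theorem 3.2):* Let $0<\varepsilon<10^{-3}$ and $n\ge\varepsilon^{-4}$. There is an instance with at most $n$ nodes in which every plan of mean overload at most $\varepsilon$ has a tour of duration $\Omega(L\varepsilon^{-2}\log n)$. There is also a planar instance that forces duration $\Omega(L\varepsilon^{-2})$. In both, $H=O(1/\varepsilon)$.

*Proof:* Suppose all tours last at most $\gamma q^2$. By the charging argument in Lemma 4.2, incomplete strings have total weight at most $Z$. The first leg of each hook is served with weight one. Hence completed deep hooks have total weight at least $3J/4-Z$, while completed shallow hooks have total weight at most $J/4$. Summing Lemma 4.2 over the plan gives

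$$3J/4-Z\le J/2+6qZ.$$

Thus $Z\ge J/(25q)$, and the mean overload is at least $1/(250q)$.

Let $q$ be the largest multiple of four with $250q\varepsilon<1$, so that $q=\Theta(1/\varepsilon)$. Every plan of mean overload at most $\varepsilon$ then has a tour longer than $\gamma q^2=\gamma q^2L/3$.

The network has at most $4q^3|\mathcal V(G_0)|$ nodes. Since $q\le n^{1/4}/250$, we can take $\gamma=\Omega(\log n)$. For the planar instance, take $G_0=K_4$ with the cyclic orders of a plane drawing, and draw each collar inside its face. ■

### C. Tours under Peak Overload

Let a customer cross a bridge of unit capacity. A *cascade* of depth $k$ on this road is defined recursively. A new customer, the *child*, crosses the bridge in the opposite direction. If $k>1$, the child continues along a path of $H-1$ new roads, each carrying a cascade of depth $k-1$. If $k=1$, the child is a *leaf* and continues along one new road of time $L/2$.

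New roads have unit capacity. All roads other than the final roads of leaves have time $L/(2H)$. A cascade has $(H-1)^{k-1}$ leaves, and all its roads are bridges.

*Theorem 4.4 (Exponential lower bounds):* Consider plans with peak overload at most $\varepsilon$.

(i) For $H\ge3$ and every integer $k\ge1$ with $k\varepsilon<1$, some tree network forces a tour of duration at least $(1-k\varepsilon)(H-1)^kL$.

(ii) For $H\ge6$, $0<\varepsilon\le1/7$, and $n\ge H^{2/\varepsilon}$, some network with at most $n$ nodes forces a tour of duration $\Omega\big(\varepsilon(H-1)^{1/\varepsilon-8}L\log n\big)$.

*Proof:* Let $N_m(Q)$ count the rides of $m$ in tour $Q$. A tour crosses a bridge equally often in both directions. If $m'$ is a child of $m$, then $Q$ therefore makes at least $(N_m(Q)-N_{m'}(Q))^+$ empty crossings in the child's direction. Such crossings have total weight at most $\varepsilon$.

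Summing over $k$ generations, for any leaf $\ell$ of a depth-$k$ cascade on the route of $m$ and any family $\mathcal F$ of tours, we get

$$\sum_{Q\in\mathcal F}\mu_QN_\ell(Q)\ge\sum_{Q\in\mathcal F}\mu_QN_m(Q)-k\varepsilon.\tag{6}$$

Each leaf ride contributes at least $L$ to its tour, since its final road is crossed both ways.

(i) Take one root customer on a path of $H-1$ unit-capacity roads, each carrying a cascade of depth $k$. The tours serving the root have total weight at most one. By (6), their leaf rides have total weight at least $(1-k\varepsilon)(H-1)^k$. The claim follows by averaging.

(ii) Take $G_0$ with $\gamma\ge11$, $s=1$, and capacity 5, and let $J$ be its number of links. For each link, create a root customer who follows the five-step run beginning with that link and then crosses a new pendant road. Put a cascade of depth $k$ on this road. All links of $G_0$ are saturated.

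Deleting the excursions into pendant trees turns a tour into a closed walk in $G_0$. Let $\mathcal F$ consist of the tours for which this walk has at least $\gamma$ steps. Their total weight is at most $5(1+\varepsilon)J/\gamma\le10J/\gamma$.

If any other tour has $u$ root rides and $b$ empty steps in $G_0$, Lemma 4.1 gives $5u\le b+4u$, so $u\le b$. These tours therefore serve roots of total weight at most $5\varepsilon J$.

By (6), the leaf rides in $\mathcal F$ have total weight at least $(1-(k+5)\varepsilon)J(H-1)^{k-1}$. Take $k=\lfloor1/\varepsilon\rfloor-6$. Some tour then lasts at least $\varepsilon(H-1)^{k-1}\gamma L/10$. The network has at most $2^{\gamma+3}H^k$ nodes, so we can choose $\gamma\ge11$ with $\gamma=\Omega(\log n)$. ■

For fixed $\varepsilon<1$ on planar networks, Theorems 3.3 and 4.4(i) place the optimal exponent of $H$ between $\lceil1/\varepsilon\rceil-1$ and $1/\varepsilon$. The gap vanishes as $\varepsilon$ approaches the reciprocal of an integer from below.

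### D. Empty Trips

*Theorem 4.5 (Lower bound for empty trips):* For $\varepsilon\in(0,1)$ and $D<\lceil1/\varepsilon\rceil L$, there is a tree instance with $H=3$ in which every plan of peak overload at most $\varepsilon$ has an empty trip longer than $D$.

*Proof:* Let $k=\lceil1/\varepsilon\rceil-1$. Take a path $v_0,\dots,v_{k+1}$ with roads of time $L-2\eta$, and attach a node $p_i$ to each $v_i$ by a road of time $\eta$. All capacities are one. For $0\le i\le k$, one customer travels from $p_{i+1}$ to $p_i$.

Empty trips of total weight one leave $p_0$. For $1\le i\le k$, the link into $p_i$ is saturated, so at most $\varepsilon$ of this weight ends at $p_i$. Since $k\varepsilon<1$, some trip reaches $p_{k+1}$. It lasts at least $(k+1)(L-2\eta)$, which exceeds $D$ for small $\eta$. ■

With no overload, the same example works for every $k$. Thus exactly congestion-free rebalancing admits no bound on empty trips or tours in terms of $L$ and $H$ alone.

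## V. Conclusions and Future Work

On networks with symmetric capacities and times, a small allowance for overload yields bounds on the movement of individual vehicles. Empty trips need duration of order $L/\varepsilon$. Closed tours need order $L\varepsilon^{-2}\log n$ under mean overload, and a duration exponential in $1/\varepsilon$ under peak overload. The weaker assumption of [1], that capacity is balanced at every node, would not suffice. On a one-way ring, a single one-link customer forces an empty trip around the rest of the ring, whatever overload is allowed.

Two integrality questions remain open. The integral plan of Theorem 3.2(i) has no per-link guarantee, and we do not know whether integrality and constant peak overload can be achieved together with the same duration and mean overload. It is also open whether an additive overload of $O(1)$ suffices in Theorem 3.4(ii).
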